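\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Shifted Semicircle Law for Random Matrices
of the Ihara Zeta Function of Sparse Erd\H os--R\'enyi Graphs of Growing
Degree\footnote{{\bf MSC:} 05C50, 05C80, 15B52, 60B20}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ and $B$ be the adjacency and degree matrices of the Erd\H os--R\'enyi
graph with $n$ vertices and edge probability $\rho/n$, and fix a real $v$.
Khorunzhiy proved that the averaged spectral moments of
$H=v^2B/\rho-vA/\sqrt\rho$ converge to those of a shifted semicircle law when
$\rho\to\infty$ and $\rho=o(n^\alpha)$ for every $\alpha>0$. We prove this by one
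elementary induction on the power of $H$, with no enumeration of diagrams or
trees, no concentration estimate and no matrix inequality. For the $k$-th moment
the proof needs only $\rho\to\infty$ and $\rho^{k/2}=o(n)$. In Khorunzhiy's regime
the same recursion gives the term of order $1/\rho$, which corrects the formula
stated earlier.
\end{abstract}

\section{Ihara zeta function and the random matrix ensemble}

Let $\Gamma$ be a finite graph with $n$ vertices and edge set $E$. Its Ihara zeta
function (IZF) is the product $Z_\Gamma(u)=\prod_{[C]}(1-u^{|C|})^{-1}$, taken for
small $|u|$ over the primitive, cyclically non-backtracking closed walks $C$ up to
rotation; $|C|$ is the length of $C$. The formula of Ihara and Bass \cite{I,Ba}
expresses it through the adjacency matrix $A=(a_{xy})$ and the diagonal matrix $B$
of vertex degrees:
\begin{equation}\label{ihara}
Z_\Gamma(u)^{-1}=(1-u^2)^{|E|-n}\det\big((1-u^2)I+u^2B-uA\big).
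\end{equation}

We take for $\Gamma$ the Erd\H os--R\'enyi graph on $\{1,\dots,n\}$. Each pair of
distinct vertices is an edge with probability $\rho/n$, $0<\rho<n$, independently
of the other pairs. With $u=v/\sqrt\rho$, the matrix in \eqref{ihara} becomes
$(1-v^2/\rho)I+H$, where
\begin{equation}\label{H}
H=H^{(n,\rho)}(v)=\frac{v^2}{\rho}\,B-\frac{v}{\sqrt\rho}\,A .
\end{equation}
Khorunzhiy \cite[Theorem 1]{K1} found the limits of all averaged spectral moments
of $H$, for fixed real $v$, in the regime
\begin{equation}\label{regime}
n,\rho\to\infty,\qquad \rho=o(n^\alpha)\quad\text{for every }\alpha>0 .
\end{equation}
They are the moments of a semicircle law centred at $v^2$. The purpose of this
note is to give a simpler proof of that theorem.

The proof in \cite{K1} follows Wigner's method \cite{W} in the form developed in
\cite{KSV}. It expands $H^k$ into words in $A$ and $B$, encodes the terms by
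two-coloured diagrams, determines which diagrams survive, and counts these by
plane trees. The method is extended to long-range percolation graphs in \cite{K2}.

The shortest alternative that we know of is assembled from standard parts. One
finds the moments of $A/\sqrt\rho$ by classifying closed walks and counting contour
walks of trees (see \cite{BG,KSV}, and \cite[Section 2]{EM} for a concise account).
One then shows that all moments of $B/\rho-I$ tend to zero, and removes this matrix
from the mixed words by H\"older's inequality for Schatten norms. The matrix
$B/\rho-I$ is treated as a perturbation in \cite{WW,K3} when $\rho\gg\log n$, and
H\"older's inequality is applied to a matrix of the type \eqref{H} in
\cite[Appendix A]{Mc}. This route disposes of the second colour, but it keeps
Wigner's combinatorial argument and adds two estimates to it.

The proof below uses none of these three steps. We condition on the presence of an
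arbitrary fixed connected graph containing the vertex $1$, and multiply the entry
$(H^k)_{x1}$ by $\rho^{h/2}$, where $h$ is the distance from $x$ to $1$ in that
graph. The limits of these conditional means follow by induction on $k$, from a
single multiplication by $H$. The induction treats $A$ and $B$ together, and its
hypothesis also bounds its error terms.

Several of the ingredients are classical. The three-term recurrence in $h$ that we
obtain is, up to shift and scale, the large-degree form of the radial recurrence on
a regular tree \cite{Ke,McK,HO}; it also underlies the proofs of Wigner's law by
non-backtracking walks \cite{So}. We solve it by the reflection principle. The
identity $\E(af)=\Prob(a=1)\,\E(f\mid a=1)$ for a Bernoulli variable $a$ is
familiar from the Stein--Chen method \cite{Ch}. What we have not found in the
literature is the induction statement itself, which is the Lemma below.

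Section 2 contains the proof, followed by the computation of the $1/\rho$ term in
the regime \eqref{regime}. Section 3 gives a consequence for the Taylor
coefficients of $\log Z_\Gamma$ in the same regime.

\section{Limiting moments and eigenvalue distribution of $H^{(n,\rho)}(v)$}

Fix $v\in\mathbb R$. Let $\bar\sigma^{(n,\rho)}_v$ be the expectation of the
empirical eigenvalue distribution of $H$. Since the law of $\Gamma$ is invariant
under permutations of the vertices, the moments of this measure are
\begin{equation}\label{M}
M_k^{(n,\rho)}(v)=\frac1n\,\E\Tr H^k=\E\,(H^k)_{11}.
\end{equation}

\begin{theorem}\label{main}
Fix $v\in\mathbb R$ and an integer $k\ge0$. If $n,\rho\to\infty$ and
$\rho^{k/2}=o(n)$, then
\begin{equation}\label{limit}
M_k^{(n,\rho)}(v)\longrightarrow \tilde m_k(v)
=\sum_{p=0}^{\lfloor k/2\rfloor}\binom{k}{2p}\,\mathrm t_p\,v^{2k-2p},
\qquad \mathrm t_p=\frac{(2p)!}{p!\,(p+1)!}.
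\end{equation}
In particular, \eqref{limit} holds for every $k$ in the regime \eqref{regime}.
\end{theorem}

The last assertion is Theorem 1 of \cite{K1}, with even and odd $k$ written in one
formula.

For $h\in\mathbb Z$, let $b_k(h)$ be the coefficient of $w^h$ in
$(v^2-vw-v/w)^k$, and put $c_k(h)=b_k(h)-b_k(h+2)$. As $b_k$ is even in $h$, we
have $c_k(-1)=0$. For $h\ge0$,
\begin{equation}\label{rec}
c_0(h)=\delta_{h0},\qquad
c_{k+1}(h)=v^2c_k(h)-v\,c_k(h+1)-v\,c_k(h-1).
\end{equation}
The binomial formula and the identity $\binom{2p}{p}-\binom{2p}{p+1}=\mathrm t_p$
give $c_k(0)=\tilde m_k(v)$.

Let $G$ be a fixed connected simple graph on $\{1,\dots,s\}$. For a vertex $x$ of
$G$, let $|x|$ be its distance from $1$ in $G$, and let $g(x)$ be the number of
shortest paths from $x$ to $1$ in $G$, with $g(1)=1$. Write $\Prob_G$ and $\E_G$
for probability and expectation given that all edges of $G$ belong to $\Gamma$.
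No condition is put on the other pairs of vertices. Define
\[
F_k(G,x)=\rho^{|x|/2}\;\E_G\,(H^k)_{x1}.
\]
By \eqref{M}, Theorem \ref{main} is the case $s=1$ of the following statement.

\begin{lemma}
For all fixed $k$, $G$ and $x$, if $n,\rho\to\infty$ and
$\rho^{(k+|x|)/2}=o(n)$, then
\[
F_k(G,x)\longrightarrow g(x)\,c_k(|x|).
\]
\end{lemma}

\begin{proof}
For $k=0$ both sides equal $\delta_{x1}$. Suppose that the statement holds for $k$
and all pairs $(G,x)$. Fix such a pair, put $h=|x|$, and let
$\rho^{(k+1+h)/2}=o(n)$. By \eqref{H},
\[
(H^{k+1})_{x1}=\sum_{y\ne x}a_{xy}
\Big(\frac{v^2}{\rho}(H^k)_{x1}-\frac{v}{\sqrt\rho}(H^k)_{y1}\Big).
\]
Let $G_y$ be the union of $G$ and the edge $\{x,y\}$. Since $a_{xy}$ is the
indicator of this edge,
\begin{equation}\label{step}
F_{k+1}(G,x)=\sum_{y\ne x}\Prob_G(a_{xy}=1)\;\rho^{h/2}\;
\E_{G_y}\Big(\frac{v^2}{\rho}(H^k)_{x1}-\frac{v}{\sqrt\rho}(H^k)_{y1}\Big).
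\end{equation}
In $G_y$ both $x$ and $y$ lie within distance $h+1$ of the vertex $1$, so the
induction hypothesis applies to both. There are three kinds of $y$.

\smallskip
(a) \emph{$y$ is not a vertex of $G$.} The probability in \eqref{step} is $\rho/n$.
By symmetry these $n-s$ terms are equal. With $G^+=G_{s+1}$, their sum is
\begin{equation}\label{new}
\frac{n-s}{n}\,\Big(v^2F_k(G^+,x)-vF_k(G^+,s+1)\Big).
\end{equation}
In $G^+$ the vertices $x$ and $s+1$ are at distances $h$ and $h+1$ from $1$, and
each has $g(x)$ shortest paths. So \eqref{new} tends to
$g(x)\big(v^2c_k(h)-v\,c_k(h+1)\big)$.

\smallskip
(b) \emph{$y$ is a neighbour of $x$ in $G$.} The probability is $1$ and $G_y=G$,
so the term equals
\begin{equation}\label{old}
\frac{v^2}{\rho}\,F_k(G,x)-v\,\rho^{(h-1-|y|)/2}\,F_k(G,y).
\end{equation}
Here $|y|\ge h-1$. The limit is $-v\,g(y)\,c_k(h-1)$ if $|y|=h-1$, and zero
otherwise. For $h\ge1$, the numbers $g(y)$ over the neighbours with $|y|=h-1$ add
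up to $g(x)$. Hence the sum of these terms tends to $-v\,g(x)\,c_k(h-1)$. This is
also true for $h=0$, because $c_k(-1)=0$.

\smallskip
(c) \emph{$y$ is any other vertex of $G$.} The probability is $\rho/n$, and
$\E_{G_y}(H^k)_{x1}$ and $\E_{G_y}(H^k)_{y1}$ are bounded by the induction
hypothesis. There are fewer than $s$ such terms, so their sum is
$O(\rho^{(h+1)/2}/n)$ and tends to zero.

\smallskip
By \eqref{rec}, the three limits add up to $g(x)\,c_{k+1}(h)$. This proves the
Lemma, and with it Theorem \ref{main}.
\end{proof}

The semicircle density $(2\pi)^{-1}\sqrt{4-t^2}$ on $[-2,2]$ has even moments
$\mathrm t_p$ and vanishing odd moments. Thus $\tilde m_k(v)$ is the $k$-th moment
of its image $\tilde\sigma_v$ under $t\mapsto v^2+vt$. For $v\neq0$ this image has
the density
\[
\frac{1}{2\pi v^2}\sqrt{4v^2-(\lambda-v^2)^2},\qquad |\lambda-v^2|\le2|v|.
\]
Convergence of all moments to those of a compactly supported law implies weak
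convergence \cite[Section 30]{Bi}. Therefore
$\bar\sigma_v^{(n,\rho)}\to\tilde\sigma_v$ weakly in the regime \eqref{regime}.

The exponent $k/2$ in Theorem \ref{main} cannot be lowered when $k\ge3$ and $v<0$.
In that case $H$ has non-negative entries, and the cycles of length $k$ through the
vertex $1$ already give
\[
M_k^{(n,\rho)}(v)\ \ge\ \frac{|v|^k}{\rho^{k/2}}\,(n-1)\cdots(n-k+1)
\Big(\frac\rho n\Big)^k=(1+o(1))\,|v|^k\,\frac{\rho^{k/2}}{n}.
\]

\medskip
Keeping the terms of order $1/\rho$ in \eqref{old} gives the next term of the
expansion.

\begin{theorem}\label{second}
Fix $v\in\mathbb R$ and an integer $k\ge0$. In the regime \eqref{regime},
\begin{equation}\label{R}
\rho\,\big(M_k^{(n,\rho)}(v)-\tilde m_k(v)\big)\longrightarrow
v^2\,b_k(2)-3v\,b_k(3)+b_k(4).
\end{equation}
\end{theorem}

\begin{proof}
Let $G$ be a tree rooted at $1$, and let $x$ be a vertex with $|x|=h$ and with $e$
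children. Put $\chi=1$ if $h>0$ and $\chi=0$ if $h=0$. Let $x^-$ be the parent of
$x$; terms containing $x^-$ are read as zero when $h=0$.

In the regime \eqref{regime}, the terms (c) and the error made by omitting the
factor $(n-s)/n$ from \eqref{new} are $o(1/\rho)$. Subtract \eqref{rec} from
\eqref{step}, multiply by $\rho$, and use \eqref{new}, \eqref{old} and the Lemma.
By induction on $k$, the limits $r_k(G,x)=\lim\rho\,(F_k(G,x)-c_k(h))$ exist. They
are determined by $r_0=0$ and
\begin{equation}\label{rrec}
\begin{split}
r_{k+1}(G,x)={}&v^2r_k(G^+,x)-v\,r_k(G^+,s+1)-v\,r_k(G,x^-)\\
&+v^2(e+\chi)\,c_k(h)-v\,e\,c_k(h+1).
\end{split}
\end{equation}

We solve this in formal power series in $z$. Define the series $q$, $\gamma$ and
$m$ by
\[
q=-vz\,(1-vq+q^2),\qquad \gamma=q^2-vq,\qquad m=1+\gamma ,
\]
so that $q=-vzm$. Substitution in \eqref{rec} shows that $\sum_kc_k(h)z^k=mq^h$
for $h\ge0$. Since $b_k(h)=\sum_{j\ge0}c_k(h+2j)$, it follows that
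\begin{equation}\label{bgen}
\sum_{k\ge0}b_k(h)z^k=\frac{mq^h}{1-q^2},\qquad h\ge0 .
\end{equation}
We look for $\sum_kr_k(G,x)z^k$ in the form $mq^h\phi(G,x)$. Relation \eqref{rrec}
and its initial condition are satisfied provided that
\begin{equation}\label{phi}
m\,\phi(G,x)=-vq\,\phi(G^+,x)+q^2\phi(G^+,s+1)+\phi(G,x^-)+\gamma e-vq\chi .
\end{equation}
Take $\phi(G,x)=\kappa+\beta h+\gamma S$, where $S$ is the total number of children
of the vertices on the path from $1$ to $x$, ends included, and $\kappa,\beta$ are
series to be chosen. Then
\[
\phi(G^+,x)=\phi(G,x)+\gamma,\qquad \phi(G^+,s+1)=\phi(G,x)+\gamma+\beta,
\]
and \eqref{phi} becomes
\[
\phi(G,x)-\phi(G,x^-)=\gamma e+\gamma^2+q^2\beta-vq\chi .
\]
The left-hand side is $\gamma e+\kappa$ if $h=0$, and $\gamma e+\beta$ if $h>0$.
So \eqref{phi} holds once $\kappa=\gamma^2+q^2\beta$ and $\beta=\kappa-vq$. These
two equations give
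\[
\kappa=\frac{\gamma^2-vq^3}{1-q^2}=\frac{v^2q^2-3vq^3+q^4}{1-q^2}.
\]
For the one-vertex tree we obtain $\sum_kr_k(G,1)z^k=m\kappa$, and \eqref{R}
follows from \eqref{bgen}.
\end{proof}

The term $b_k(4)$ in \eqref{R} is the correction found by Enriquez and M\'enard
\cite[Theorem 1]{EM} for the adjacency matrix, after the shift and rescaling.

Formula \eqref{R} disagrees with formula (2.21) in Theorem 2 of \cite{K1}. For
$k=3$ it gives $3v^6+3v^4$, whereas (2.21), read with its prefactor inside the
sums, gives $3v^6+4v^4$. This case can be checked directly. The degree $d$ of the
vertex $1$ is binomial, so in the regime \eqref{regime}
\[
M_3^{(n,\rho)}(v)=\frac{v^6\,\E d^3}{\rho^3}+\frac{3v^4\,\E d^2}{\rho^2}
+O\Big(\frac{\rho^{3/2}}n\Big)
=v^6+3v^4+\frac{3v^6+3v^4}{\rho}+o\Big(\frac1\rho\Big).
\]

\section{Application to IZF}

Section 3 of \cite{K1} proposes a limit for $n^{-1}\E\log Z_\Gamma(v/\sqrt\rho)$.
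Theorem \ref{main} determines the limit of each Taylor coefficient of this
function.

\begin{corollary}
In the regime \eqref{regime}, every Taylor coefficient at $v=0$ of
$n^{-1}\E\log Z_\Gamma(v/\sqrt\rho)$ tends to zero.
\end{corollary}

\begin{proof}
By \eqref{ihara}, the Taylor series of $-n^{-1}\E\log Z_\Gamma(v/\sqrt\rho)$ is
\[
\Big(\frac{(n-1)\rho}{2n}-1\Big)\log\Big(1-\frac{v^2}\rho\Big)
+\sum_{k\ge1}\frac{(-1)^{k-1}}{k}\cdot\frac1n\,
\E\Tr\Big(H-\frac{v^2}{\rho}I\Big)^k .
\]
The first term tends coefficientwise to $-v^2/2$. The $k$-th averaged trace is a
polynomial in $v$ of degree at most $2k$, divisible by $v^k$. By Theorem
\ref{main} it tends to $\tilde m_k(v)=b_k(0)-b_k(2)$ for each real $v$, and hence
coefficientwise. The sum over $k$ therefore tends coefficientwise to the
coefficient of $w^0$ minus the coefficient of $w^2$ in
\[
\log(1+v^2-vw-v/w)=\log(1-vw)+\log(1-v/w).
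\]
This difference is $v^2/2$, and the two limits cancel.
\end{proof}

The Corollary reflects the familiar scarcity of short cycles in $\Gamma$. It does
not assert convergence at any fixed $v\neq0$, and it says nothing about the poles
of $Z_\Gamma$. For results on the poles when $\rho/\log n\to\infty$, see \cite{K3}.

\end{document}
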